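\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\lex}{\boldsymbol\epsilon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\INT}{int}
\DeclareMathOperator{\ri}{relint}
\DeclareMathOperator{\parent}{parent}
\DeclareMathOperator{\cand}{candidates}
\DeclareMathOperator{\locate}{locate}

\begin{document}

\title{Polynomial delay and polynomial space for degenerate multi-parametric LCPs with sufficient matrices}
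\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of listing the affine pieces of the solution of a multi-parametric linear complementarity problem (pLCP) with a sufficient matrix. The algorithm of Columbano, Fukuda and Jones stores every basis it visits, and on degenerate problems it can visit exponentially more bases than there are pieces. The main result is an algorithm that lists exactly the full-dimensional pieces, with polynomial delay and in polynomial space, without any non-degeneracy assumption. It calls a solver for single LCPs with the same matrix. The bounds are therefore unconditional for positive semidefinite matrices, and so for parametric linear and convex quadratic programs. Making them unconditional for all sufficient matrices is equivalent to solving sufficient LCPs in polynomial time. For problems in general position, and for lexicographically perturbed problems, a starting basis can replace the solver. This answers the question of Columbano, Fukuda and Jones whether reverse search applies.
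\end{abstract}

\section{Introduction}
For a square matrix $M$ of order $n$ and a vector $q$, the linear complementarity problem (LCP) asks for vectors $w$ and $z$ with
\begin{equation}
 w-Mz=q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0 .
\end{equation}
The standard reference is \cite{CPS}. In the multi-parametric problem (pLCP), $q$ is replaced by $q+Q\theta$, and a solution is wanted as a piecewise affine function of $\theta\in\real^d$. Linear and convex quadratic programs with parameters in both the linear cost and the right hand side give pLCPs with a positive semidefinite matrix. Explicit model predictive control is a prominent application \cite{BMDP}.

The number of pieces can be exponential in $n$, so the running time has to be measured against the output. Columbano, Fukuda and Jones \cite{CFJ}, building on \cite{JM}, gave such a bound for sufficient matrices.\footnote{The appendix recalls the definition and the properties that we use.} Their algorithm perturbs $q$ lexicographically and searches the set $V^\epsilon$ of feasible bases of the perturbed problem, starting from a given one. It solves $O(n^3)$ linear programs (LPs) per basis, or $O(n^2)$ if the problem is in general position. It then keeps the subset $V\subseteq V^\epsilon$ of bases whose unperturbed regions are full-dimensional. These regions, which we call \emph{cells}, carry the solution.

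That result has two limitations. First, its running time is proportional to $|V^\epsilon|$ and not to the number $N=|V|$ of cells. Section~\ref{sec:example} gives positive definite problems with $N=2$ and $|V^\epsilon|\ge2^{n-1}$. Second, every visited basis is stored. The conclusion of \cite{CFJ} asks for an orientation of the adjacency graph that would allow reverse search \cite{AF}.

Both limitations have been overcome for linear programs with parameters in the cost only or in the right hand side only, where the regions form a polyhedral complex \cite{JKM,JMac}. For quadratic programs, adjacent regions need not share a whole facet \cite{Spj}. Patrinos and Sarimveis \cite{PS} compute all neighbors along a facet in that case. Later methods for pLCPs include \cite{AW,HJKM}, and the method of \cite{AA} for quadratic programs keeps its graph connected by passing through lower-dimensional regions. To our knowledge, none of these works on quadratic programs or pLCPs proves polynomial delay on degenerate problems, or output-polynomial time in polynomial space.

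This paper removes both limitations. Theorem~\ref{thm:perturbed} lists $V^\epsilon$ with polynomial delay and in polynomial space, from the same input as \cite{CFJ} and for every sufficient matrix. The main result, Theorem~\ref{thm:main}, lists $V$ itself within such bounds, however degenerate the problem is. It uses an oracle for single LCPs with the matrix $M$, which runs in polynomial time when $M$ is positive semidefinite. Theorem~\ref{thm:equiv} shows that the oracle can be removed in general if and only if sufficient LCPs are solvable in polynomial time. We do not settle that question. Throughout, the number $d$ of parameters is part of the input.

The proof has two ingredients. The first is a structure theorem. A cell can have exponentially many neighbors along one facet, but the facets group into convex \emph{walls}, and each side of a wall is tiled face-to-face. This yields a connected search graph with at most $n^2$ moves per cell. The second is a parent rule for convex tilings of any dimension: shoot rays from a fixed point in a fixed order, take the first ray that meets the tile, and step back along it. Local rules relative to a fixed point were used for planar and three-dimensional subdivisions by de Berg et al.\ \cite{dB}.

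Section~\ref{sec:plcp} defines the cells, and Section~\ref{sec:structure} proves the structure theorem. Section~\ref{sec:generic} gives the algorithm for the perturbed problem, and Section~\ref{sec:degenerate} extends it to the unperturbed one. The complexity bounds are proved in Section~\ref{sec:complexity}, and Section~\ref{sec:example} gives the exponential separation.

\section{Parametric LCP, cells and their adjacency}\label{sec:plcp}
The input is a sufficient matrix $M\in\mathbb Q^{n\times n}$, a vector $q\in\mathbb Q^n$ and a matrix $Q\in\mathbb Q^{n\times d}$ of rank $d\ge1$. ``Polynomial'' means bounded by a fixed polynomial in the binary size $L$ of the input. The labels (S1)--(S5), (N1) and (N2) refer to the known facts stated in the appendix.

Put $A=[\,I\ \ {-M}\,]$ and $b(\theta)=q+Q\theta$. The index complementary to $i\in\{1,\dots,2n\}$ is $\bar i=i\pm n$. An index set is \emph{complementary} if it contains no pair $\{i,\bar i\}$. A \emph{solution for} $y\in\real^n$ is a vector $x\ge0$ with $Ax=y$ and complementary support. A \emph{solution at} $\theta$ is a solution for $b(\theta)$. For an index set $K$, let $A_K$ consist of the corresponding columns, and put
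\[
 \CC(K)=\cone(A_K),\qquad \RR_K=\{\theta\in\real^d\mid b(\theta)\in\CC(K)\},
\]
with $\CC(\emptyset)=\{0\}$. By (S1), the feasible parameters form the convex polyhedron $\Theta_f=\RR_{\{1,\dots,2n\}}$.

We assume that $\dim\Theta_f=d$. This loses no generality, since the affine hull of $\Theta_f$ can be computed by linear programming and used as the parameter space. If $\Theta_f$ is empty or a point, at most one LCP has to be solved.

A \emph{basis} is a complementary set $B$ of size $n$ with $A_B$ nonsingular. We write $\beta^B=A_B^{-1}$, with rows $\beta^B_i$ for $i\in B$. The basic solution $x^B(\theta)$ has the entries $x^B_i(\theta)=\beta^B_ib(\theta)$ for $i\in B$ and zeros elsewhere. The \emph{critical region} of $B$ is $\RR_B=\{\theta\mid x^B(\theta)\ge0\}$.

For every $K\subseteq B$, the set $\RR_K$ is a face of $\RR_B$. Conversely, let $F$ be a nonempty face of $\RR_B$. Each $x^B_i$ is either zero on $F$ or positive on $\ri F$. Hence $x^B$ has a constant support $K(B,F)$ on $\ri F$, and
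\begin{equation}\label{eq:face}
 F=\RR_{K(B,F)} .
\end{equation}

Let $\lex=(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$. For a row $a$, we write $a\succ0$ if $a\ne0$ and its first nonzero entry is positive. Equivalently, $a\lex>0$ for all small $\epsilon>0$.

\begin{lem}\label{lem:lex}
For each $y\in\cone(A)$ there is exactly one basis $B=B(y)$ with $\beta^B(y+\lex)>0$ for all small $\epsilon>0$.
\end{lem}
\begin{proof}
We have $y+\lex\in\cone(A)$. By (S1), some complementary set $B$ of size $n$ satisfies $y+\lex\in\CC(B)$ along a sequence $\epsilon\downarrow0$. For every $h\ne0$, the polynomial $h^T(y+\lex)$ in $\epsilon$ is nonzero. Thus $\CC(B)$ lies in no hyperplane, so $B$ is a basis, and the entries of $\beta^B(y+\lex)$ are positive for all small $\epsilon$. The union of two such bases is complementary by (S2), so they are equal.
\end{proof}

\begin{defi}
Let $V^\epsilon$ be the set of bases $B$ for which the system $\beta^B(b(\theta)+\lex)\ge0$ is solvable for all small $\epsilon>0$. Let $V=\{B\in V^\epsilon\mid\dim\RR_B=d\}$ and $N=|V|$. The regions $\RR_B$ with $B\in V$ are the \emph{cells}. We identify a cell with its basis.
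\end{defi}

These are the sets of \cite[Section 5.3]{CFJ}. In the interior of a $d$-dimensional region, each $x^B_i$ is positive unless it vanishes identically. Therefore
\begin{equation}\label{eq:V}
 B\in V\iff \dim\RR_B=d\ \text{ and }\ \beta^B_i\succ0\text{ for all }i\in B\text{ with }x^B_i\equiv0 .
\end{equation}
The problem is in \emph{general position} if every nonempty $\RR_B$ contains a point with $\beta^Bb(\theta)>0$. In that case $V=V^\epsilon$. Indeed, $B\in V^\epsilon$ implies that $q$ lies in the closed cone $\cone[\,A_B\ \ Q\ \ {-Q}\,]$, so $\RR_B$ is nonempty and hence full-dimensional.

\begin{defi}
A \emph{tiling} of an $m$-dimensional convex polyhedron $\Omega$ is a finite family of $m$-dimensional convex polyhedra with union $\Omega$ and disjoint relative interiors. Two tiles are \emph{adjacent} if their intersection has dimension $m-1$. The tiling is \emph{face-to-face} if any two tiles meet in a common face, possibly empty.
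\end{defi}

\begin{defi}
Let $\HH$ be the set of hyperplanes $\{\theta\mid x^B_i(\theta)=0\}$, taken over all bases $B$ and all nonconstant $x^B_i$. A \emph{flat} is $\real^d$ or a member of $\HH$. For a flat $X$, let $\HH_X$ consist of the nonempty sets $H\cap X$ with $H\in\HH$ and $H\ne X$. A point of $X$ is \emph{generic in $X$} if it lies on no member of $\HH_X$. For $X=\real^d$ we just say \emph{generic}.
\end{defi}

The next proposition is contained in \cite{CFJ}. We include the short proof.

\begin{prop}\label{prop:cells}
The cells tile $\Theta_f$, and every generic point of $\Theta_f$ is interior to a cell. If $\theta$ is interior to the cell $\RR_B$, then $B(b(\theta))=B$.
\end{prop}
\begin{proof}
The last claim follows from \eqref{eq:V}, and it shows that the interiors are disjoint. Let $\theta\in\Theta_f$ be generic and $B=B(b(\theta))$. Then $x^B(\theta)\ge0$, and all nonconstant entries are positive at $\theta$. So $\theta\in\INT\RR_B$, and $B\in V$ by \eqref{eq:V}. Generic points are dense in $\Theta_f$ and cells are closed, so the cells cover $\Theta_f$.
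\end{proof}

\section{Structure of the decomposition for sufficient matrices}\label{sec:structure}
The cells need not form a face-to-face tiling, and their adjacency graph can have exponential degree.

\begin{ex}\label{ex:wall}
Minimize $\theta_d(\xi_1+\dots+\xi_{d-1})$ subject to $|\theta_k|\le\xi_k\le1$ for $k<d$. The optimality conditions form a pLCP with $\Theta_f=[-1,1]^{d-1}\times\real$. The part $\theta_d\le0$ is a single cell, on which $\xi_k=1$. The part $\theta_d\ge0$ consists of $2^{d-1}$ cells, on which $\xi_k=|\theta_k|$. All of these are adjacent to the first cell along the same facet.
\end{ex}

In this example the cells on either side of $\theta_d=0$ induce a face-to-face tiling of one convex set. This section shows that this always happens.

\subsection{Complementary cones}
We start with a condition under which two complementary cones meet in a common face. The consequence of (S3) used in the proof is the one isolated in \cite[Theorem 1.4(C)]{ENV}.

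\begin{lem}\label{lem:key}
Let $B_1,B_2$ be bases and $K_1\subseteq B_1$, $K_2\subseteq B_2$. Suppose that $K_1\cup K_2$ is complementary, and that some $v\in\real^n$ satisfies
\[
 \beta^{B_k}_iv>0\qquad\text{for all }i\in B_k\setminus K_k,\quad k=1,2 .
\]
Then $\CC(K_1)\cap\CC(K_2)=\CC(K_1\cap K_2)$.
\end{lem}
\begin{proof}
Let $Ax^1=Ax^2$, where $x^k\ge0$ is supported in $K_k$. It suffices to show that $x^1=x^2$. Let $\xi^k$ be the vector supported in $B_k$ with $A\xi^k=v$, and put $r=x^1-x^2$ and $s=\xi^1-\xi^2$. For every $t$, the vector $tr+s$ lies in $\ker A$, so it has the form $(Mz,z)$. Since $\supp r$ is complementary, the $n$ products
\[
 (tr+s)_i\,(tr+s)_{\bar i}
\]
are affine functions of $t$. The slope is zero for a pair on which $r$ vanishes, and it is $r_is_{\bar i}$ if $r_i\ne0$.

Suppose that $r_i>0$. Then $i\in K_1$, so $\bar i\notin B_1$ and $\bar i\notin K_2$. Hence $s_{\bar i}=-\xi^2_{\bar i}$, which is zero if $i\in B_2$ and negative otherwise. The case $r_i<0$ is symmetric. Thus no slope is positive, and the slope for $i\in\supp r$ is zero only if $i\in B_1\cap B_2$.

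As $t\to+\infty$, the sum of the positive products stays bounded. By (S3), so does the sum of the negative products. Therefore all slopes vanish and $\supp r\subseteq B_1$. Since $Ar=0$, we get $r=0$.
\end{proof}

For $\theta\in\Theta_f$, let $J(\theta)$ be the union of the supports of all solutions at $\theta$. This set encodes the optimal partition of sensitivity analysis \cite{BRT}. It is complementary by (S2). Averaging solutions shows that it is itself the support of a solution.

\begin{lem}\label{lem:J}
The function $J(\cdot)$ is constant on the relative interior of every face of a cell, including the cell itself. Moreover, if $J=J(\theta)$, then $\theta\in\ri\RR_J$ and $J(\cdot)=J$ on $\ri\RR_J$.
\end{lem}
\begin{proof}
Let $x$ and $x'$ be solutions at $\theta$ and $\theta'$ with the same support, and let $\tilde x$ be any solution at $\theta$. For small $t>0$, the vector $x'+t(\tilde x-x)$ is nonnegative and has support $\supp x\cup\supp\tilde x$. By (S2) it is a solution at $\theta'$. So $J(\theta)\subseteq J(\theta')$, and equality follows by symmetry. Applied to $x^B$, this gives the first claim.

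The set $\ri\CC(J)$ consists of the combinations of the columns of $A_J$ with all coefficients positive, so it contains $b(\theta)$. Hence $\ri\RR_J=b^{-1}(\ri\CC(J))$ \cite[Theorems 6.6 and 6.7]{Roc}. Every point of this set has a solution with support exactly $J$, which gives the second claim.
\end{proof}

\subsection{Walls}
By a \emph{facet} we mean a facet of some cell, unless another polyhedron is named. For a facet $F$, let $J(F)$ be the value of $J(\cdot)$ on $\ri F$. Then $F\subseteq\RR_{J(F)}$, so $\RR_{J(F)}$ has dimension $d-1$ or $d$.

\begin{defi}
The \emph{wall} of a facet $F$ is
\[
 W(F)=\begin{cases}\RR_{J(F)}&\text{if }\dim\RR_{J(F)}=d-1,\\ F&\text{otherwise.}\end{cases}
\]
A \emph{side} of a wall $W$ is an open half-space bounded by $\aff W$. It is \emph{feasible} if it meets $\Theta_f$. For a feasible side $\sigma$, let $\TT(W,\sigma)$ be the set of facets that are contained in $W$ and belong to a cell on the side $\sigma$.
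\end{defi}

By \eqref{eq:face}, every wall has the form $\RR_K$. Since cells have disjoint interiors, the members of $\TT(W,\sigma)$ have disjoint relative interiors, and each belongs to exactly one cell on the side $\sigma$.

\begin{thm}\label{thm:walls}
Let $W$ be a wall. Every facet $F'\subseteq W$ satisfies $W(F')=W$. For every feasible side $\sigma$, the family $\TT(W,\sigma)$ is a face-to-face tiling of $W$.
\end{thm}
\begin{proof}
Let $W=W(F)$, $J=J(F)$ and $H=\aff W$. We begin with an observation. Let $\theta\in W$ be generic in $H$, and let $\sigma$ be a feasible side. A small open half-ball at $\theta$ in $\sigma$ meets no member of $\HH$, and by convexity it meets $\Theta_f$. By Proposition~\ref{prop:cells} it lies in one cell. Either $\theta$ is interior to that cell, or the cell lies on the side $\sigma$ and has a facet in $H$ with $\theta$ in its relative interior.

\emph{Case 1: $\dim\RR_J=d-1$.} Here $W=\RR_J$, and $J(\cdot)=J$ on $\ri W$. If the interior of a cell met $\ri W$, then Lemma~\ref{lem:J} would put the whole cell in $\RR_J$, which is impossible. If a facet $F'$ satisfies $\ri F'\cap\ri W\ne\emptyset$, then $J(F')=J$, and so $F'\subseteq W=W(F')$. This proves the first claim. With the observation, it also shows that $\TT(W,\sigma)$ covers all points of $\ri W$ that are generic in $H$. These are dense, so $\TT(W,\sigma)$ tiles $W$.

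Let $F_1,F_2\in\TT(W,\sigma)$ belong to the cells $B_1,B_2$ on the side $\sigma$, and put $K_k=K(B_k,F_k)$. Both sets lie in the complementary set $J$. Let $e$ be a normal of $H$ pointing into $\sigma$. For $i\in B_k\setminus K_k$, the function $x^{B_k}_i$ vanishes on $H$ and is nonnegative on its cell. So either $\beta^{B_k}_iQe>0$, or the function vanishes identically and $\beta^{B_k}_i\succ0$. Lemma~\ref{lem:key} therefore applies with $v=Qe+\lex$ for small $\epsilon$. By \eqref{eq:face} we obtain $F_1\cap F_2=\RR_{K_1\cap K_2}$, which is a face of both.

\emph{Case 2: $\dim\RR_J=d$.} Here $W=F$. Let $F$ be a facet of the cell $B_1$, and choose $\theta\in\ri F$ generic in $H$. By Lemma~\ref{lem:J}, $\theta\in\INT\RR_J\subseteq\INT\Theta_f$, so both sides are feasible. The observation gives a cell $B_2\ne B_1$ containing $\theta$. The interiors of both cells meet $\INT\RR_J$, so the sets $K_k=K(B_k,\RR_{B_k})$ lie in $J$. By \eqref{eq:V}, Lemma~\ref{lem:key} applies with $v=\lex$. Hence $\RR_{B_1}\cap\RR_{B_2}=\RR_{K_1\cap K_2}$ is a face of both cells. It is a proper face of $\RR_{B_1}$ containing $\theta$, so it equals $F$. Thus $F$ is a facet of a cell on each side. No other facet can then lie in $F$, and $\TT(W,\sigma)=\{F\}$ for both sides.
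\end{proof}

\section{Description of the algorithm for the perturbed problem}\label{sec:generic}
All our low-memory algorithms are instances of reverse search \cite{AF}. Let $U$ be a set of bases with a root $B_0$. We need a function $\parent:U\setminus\{B_0\}\to U$ whose iteration always reaches $B_0$. We also need a list $\cand(B)\subseteq U$ that contains every child of $B$. The children are found by evaluating the parent of each candidate other than $B_0$.

\begin{algorithm}[ht]
\caption{Reverse search with alternating output}\label{alg:rs}
\textbf{Input:} The root $B_0$ and the functions $\parent$ and $\cand$.\\
\textbf{Output:} Every member of $U$, exactly once.
\begin{algorithmic}[1]
\STATE $B:=B_0$; $\mathit{last}:=\mathrm{nil}$; output $B_0$
\LOOP
\STATE compute the children of $B$ and sort them lexicographically
\IF{some child comes after $\mathit{last}$ (nil precedes all bases)}
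\STATE $B:=$ the first such child; $\mathit{last}:=\mathrm{nil}$
\STATE output $B$ if its depth is even
\ELSE
\STATE output $B$ if its depth is odd; stop if $B=B_0$
\STATE $\mathit{last}:=B$; $B:=\parent(B)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rs} is a depth-first traversal of the parent tree. Between iterations it keeps three bases and the parity of the depth. The alternating output is a standard device \cite{Uno}. An iteration that neither outputs nor stops ends at a node of odd depth, and the next iteration then produces an output. So at most two iterations are needed per output.

\subsection{Short steps and rays}
Stepping a small distance across a facet is a familiar device in parametric programming \cite{GBTM}. We need an exact version. Given a rational point $\theta$ and a rational direction $e$, facts (N1) and (N2) provide a rational $\eta>0$ such that every $x^B_i(\theta+te)$ has constant sign for $0<t\le\eta$. We call the passage from $\theta$ to $\theta+\eta e$ a \emph{short step}. Its length comes from a bound on the coefficients, so $\HH$ is never enumerated.

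We identify a flat $X$ of dimension $m$ with $\real^m$. If $X\in\HH$, this is done by deleting the first coordinate that occurs in its equation. Generic points are obtained like short steps: by (N2), the curve $\theta+(t,t^2,\dots,t^m)$ meets no member of $\HH_X$ for $0<t\le\eta$, with a computable $\eta$. Starting from a relative interior point, we can thus find a generic point inside $\Theta_f$ or inside a cell, or a point of a facet $F$ that is generic in $\aff F$.

The directions of the rays are taken from a grid that becomes finer with each coordinate.

\begin{lem}\label{lem:grid}
Let $m,\Delta\ge1$ be integers, let $D=m!\,\Delta^m$, and let $\rho>2D^2$ be a power of two. Put
\[
 \Lambda=\{u\in(-1,1)^m\mid \rho^ku_k\text{ is an odd integer for }k=1,\dots,m\}.
\]
\begin{enumerate}
\item No $u\in\Lambda$ satisfies an equation $a^Tu=a_0$ with integer coefficients and $0<\|a\|_\infty\le\Delta$.
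\item Let $P\subseteq[-1,1]^m$ be a full-dimensional polytope described by integer inequalities with coefficients at most $\Delta$ in absolute value. Then $\Lambda\cap\INT P$ is nonempty, and its lexicographically least point is found by $m$ linear minimizations over slices of $P$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first claim, let $k$ be the last index with $a_k\ne0$. Multiplying the equation by $\rho^k$ shows that $\rho$ divides an odd multiple of $a_k$. So $\rho$ divides $a_k$, although $0<|a_k|<\rho$.

For the second claim, suppose that grid values $u_1,\dots,u_{k-1}$ have been fixed and that the corresponding slice meets $\INT P$. On the slice of $\INT P$, the $k$-th coordinate ranges over a nonempty open interval. Its endpoints are $k$-th coordinates of vertices of the slice of $P$. By Cramer's rule, each has the form $c/(D'\rho^{k-1})$ with integers $c$ and $1\le D'\le D$. The interval therefore has length at least $D^{-2}\rho^{1-k}>2\rho^{-k}$, and it contains an odd multiple of $\rho^{-k}$. Let $u_k$ be the least one, found by computing the left endpoint and rounding. The new slice again meets $\INT P$. The process never fails, and it takes the least possible value at each stage.
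\end{proof}

\begin{prop}\label{prop:rays}
Let $X$ be a flat of dimension $m\ge1$, and let $p$ be a rational point that is generic in $X$. There is a finite set $\Lambda$ of nonzero directions in $X$, determined by $X$, $p$ and the input, with the following properties.
\begin{enumerate}
\item No point $p+tu$ with $u\in\Lambda$ and $t\ge0$ lies on two members of $\HH_X$.
\item Let $P=\RR_K\cap\RR_{K'}$, where $K=K'$ is allowed, and suppose that $\aff(P\cup\{p\})=X$. Then
\[
 \mu(P)=\operatorname{lexmin}\{(u,t)\mid u\in\Lambda,\ t\ge0,\ p+tu\in P\}
\]
exists. It is computed by $O(m)$ LPs whose size is polynomial in $L$ and the size of $p$.
\end{enumerate}
\end{prop}
\begin{proof}
We use the grid of Lemma~\ref{lem:grid}, with the least admissible $\rho$ and a value of $\Delta$ chosen below.

Let $\ell_k(\theta)=a_k^T\theta+c_k$, $k=1,2$, define distinct members of $\HH_X$. If both vanish at $p+tu$, then $t\ne0$ and $u$ is orthogonal to
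\begin{equation}\label{eq:pair}
 \ell_2(p)\,a_1-\ell_1(p)\,a_2 .
\end{equation}
This vector is nonzero. Otherwise $\ell_2(p)\ell_1-\ell_1(p)\ell_2$ would vanish identically, and the two hyperplanes would coincide.

For $P$ as in the statement with $p\notin P$, the directions of the rays that meet $P$ form the convex set $Z_0=\{s(\theta-p)\mid s>0,\ \theta\in P\}$. It has dimension $m$. Its closure is the polyhedral cone
\[
 Z=\{u\mid s\,b(p)+Qu\in\CC(K)\cap\CC(K')\text{ for some }s\ge0\},
\]
where $u$ ranges over the directions of $X$. Indeed, the pairs $(u,s)$ with $s>0$ give $Z_0$, and adding a small multiple of such a pair to any other feasible pair makes $s$ positive.

By (N1) we can compute an integer $\Delta$ of polynomial size that bounds the entries of suitable integer multiples of all vectors \eqref{eq:pair}, and also the coefficients of integer descriptions of all cones $Z$. The first part of Lemma~\ref{lem:grid} now gives the first claim. It also shows that $\Lambda$ avoids the boundary of $Z$. As $\INT Z\subseteq Z_0\subseteq Z$, we get $\Lambda\cap Z_0=\Lambda\cap\INT Z$. The second part of the lemma, applied to $Z\cap[-1,1]^m$, finds the least $u$. The minimizations use the displayed description of $Z$, with auxiliary variables. One more LP finds $t$. Finally, if $p\in P$, then $\mu(P)$ consists of the least point of $\Lambda$ and $t=0$.
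\end{proof}

\begin{lem}\label{lem:cross}
Let $X$, $p$ and $\Lambda$ be as above. Consider a tiling of an $m$-dimensional convex polyhedron $\Omega\subseteq X$ with $p\in\Omega$, in which all facet hyperplanes of tiles belong to $\HH_X$. Let $T$ be a tile with $p\notin T$, and suppose that the ray with direction $u\in\Lambda$ first meets $T$ at $c=p+tu$.
\begin{enumerate}
\item The point $c$ lies in the relative interior of a facet of $T$ whose hyperplane strictly separates $p$ from $\ri T$.
\item A short step from $c$ in the direction $-u$ ends in the relative interior of a tile $T'$ adjacent to $T$. The ray meets $T'$ before $c$.
\end{enumerate}
\end{lem}
\begin{proof}
The point $c$ is on the relative boundary of $T$. By Proposition~\ref{prop:rays} it lies on exactly one member of $\HH_X$, and $p$ does not lie on that member. A small ball in $X$ around $c$ is therefore cut into two open halves of generic points, one inside $T$ and one outside. The ray arrives through the outside half, which proves the first claim. The segment from $p$ to $c$ lies in $\Omega$, so this half meets a tile $T'$ and is then contained in it. The common boundary of the two halves lies in $T\cap T'$, so the tiles are adjacent. The short step enters $\ri T'$ and meets no member of $\HH_X$ after leaving $c$.
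\end{proof}

When $(u,t)=\mu(T)$, we write $\pi(T)$ for the tile $T'$. By the definition of $\mu$,
\begin{equation}\label{eq:descent}
 \mu(\pi(T))<\mu(T).
\end{equation}
So iterating $\pi$ always leads to the tile that contains $p$. In particular, the adjacency graph of the tiling is connected.

\subsection{Reverse search on $V^\epsilon$}
We replace the symbolic perturbation by a rational one. The last assertion of the next lemma is due to \cite[Section 3]{CFJ}.

\begin{lem}\label{lem:qstar}
One can compute in polynomial time a vector $q^*$ with the following property. For the problem $(M,q^*,Q)$, the bases with a nonempty region are exactly the members of the original set $V^\epsilon$, and all of them are cells. The bases of adjacent cells differ in at most two complementary pairs.
\end{lem}
\begin{proof}
Let $h$ range over integer normals, of polynomial size, of the hyperplanes of $\real^n$ spanned by columns of $[\,A\ \ Q\,]$. By (N2), choose a rational $\epsilon_0>0$ such that every $h^T(q+\lex)$ has a constant nonzero sign on $(0,\epsilon_0]$. Let $q^*$ be the value of $q+\lex$ at $\epsilon_0$. The perturbed region of $B$ is nonempty if and only if $q+\lex\in\cone[\,A_B\ \ Q\ \ {-Q}\,]$. This depends only on those signs, so the feasible bases for $q^*$ form $V^\epsilon$.

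From now on we work with $q^*$. Suppose that $x^B_i(\theta)=0$ for all $i$ in a set $Y\subseteq B$. Then $q^*$ lies in the column space of $[\,A_{B\setminus Y}\ \ Q\,]$. By the choice of $q^*$, this space is $\real^n$. Hence the rows $\beta^B_iQ$ with $i\in Y$ are linearly independent.

It follows that at any point of a region all vanishing basic variables can be made positive at once. So every nonempty region is a cell. It also follows that exactly one basic variable vanishes in the relative interior of a facet. Two adjacent cells have a common point that is relatively interior to a facet of each. There the two basic solutions have supports of size $n-1$, whose union is complementary by (S2). The bases thus agree on at least $n-2$ pairs.
\end{proof}

Given $B_0\in V^\epsilon$, choose a generic point $p$ in its cell for the problem $(M,q^*,Q)$. Let $\cand(B)$ consist of the feasible bases among the $n(n+1)/2$ complementary sets that differ from $B$ in one or two pairs. Let $\parent=\pi$. To evaluate it, compute $\mu(\RR_B)$, take the short step of Lemma~\ref{lem:cross}, and find the basis among those $n(n+1)/2$ sets whose basic variables are all positive at the endpoint. By \eqref{eq:descent} and Lemma~\ref{lem:qstar}, Algorithm~\ref{alg:rs} then lists $V^\epsilon$.

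\begin{rem}
Distinct cells have distinct values of $\mu$, because the ray continues into the interior of the cell after the first contact. Directing each edge of the adjacency graph towards the smaller value gives an acyclic orientation whose only sink is $B_0$. This is the orientation asked for in \cite[Section 8]{CFJ}.
\end{rem}

\section{Extension of the algorithm to the unperturbed problem}\label{sec:degenerate}
We return to $(M,q,Q)$. The rule $\pi$ still defines a spanning tree of the cells. However, the bases of adjacent cells may now be far apart, and a cell may have exponentially many neighbors, as in Example~\ref{ex:wall}. An LCP solver deals with the first difficulty, and the walls deal with the second.

\subsection{Computing cells and walls}
An \emph{oracle call} takes a rational $y\in\cone(A)$ and returns the support of some solution for $y$. Nothing is assumed about which solution is chosen. Membership in $\cone(A)$ is tested beforehand by one LP.

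\begin{lem}\label{lem:oracle}
Let $\theta\in\Theta_f$ be rational. The basis $B(b(\theta))$ is computed with one oracle call. The set $J(\theta)$ is computed with $2n$ LPs and at most $2n$ oracle calls. All sizes are polynomial in $L$ and the size of $\theta$.
\end{lem}
\begin{proof}
Put $y=b(\theta)$. By (N2), choose a rational $\epsilon$ at which all entries of all vectors $\beta^B(y+\lex)$ have their limiting signs. Then $y+\lex$ has a solution with support $B(y)$. By (S2) every solution is supported in $B(y)$, so the solution is unique and the oracle returns $B(y)$.

The solutions for $y$ form the polyhedron $\{x\ge0\mid Ax=y,\ \supp x\subseteq J(\theta)\}$. By (N1) we can choose a rational $\delta>0$ such that each $j\in J(\theta)$ has a solution with $x_j>\delta$. For each $j$, test whether $y-\delta A_{\{j\}}\in\cone(A)$, and if so, call the oracle on this vector. We claim that $j\in J(\theta)$ if and only if the test succeeds and the answer omits $\bar j$.

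If $j\in J(\theta)$, decreasing $x_j$ by $\delta$ gives a solution for $y-\delta A_{\{j\}}$ that still has $j$ in its support. By (S2), every answer omits $\bar j$. Conversely, if a solution for $y-\delta A_{\{j\}}$ omits $\bar j$, then increasing its $j$-th entry by $\delta$ gives a solution for $y$ with $j$ in its support.
\end{proof}

Let $\locate(\theta)$ return $B(b(\theta))$ if $\theta\in\Theta_f$ and this basis satisfies \eqref{eq:V}, and let it return nothing otherwise. It uses $O(1)$ LPs and at most one oracle call. If $\theta$ is interior to a cell, it returns that cell.

A cell has at most $n$ facets, and each of these has at most $n-1$ facets of its own. After equivalent inequalities are merged, one LP per inequality finds these faces together with relative interior points. Lemma~\ref{lem:oracle} then gives $J=J(F)$ for a facet $F$. Since $b$ maps $\ri F$ into $\ri\CC(J)$, we have $\dim\RR_J=d$ if and only if the columns of $Q$ lie in the column space of $A_J$. So $W(F)$ is computed, in the form $\RR_K$, with $O(n)$ LPs and oracle calls.

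\subsection{The parent of a cell}
Fix a generic point $p\in\Theta_f$, and let $C_0=\locate(p)$ be the root. Let $\mu$ refer to $\real^d$ and $p$. A facet of a cell $C$ is a \emph{front facet} of $C$ if its hyperplane strictly separates $p$ from $\INT C$. Every cell other than $C_0$ has one.

For a wall $W$ we have $p\notin\aff W$, so $\mu(W)=(u,t)$ is defined. We call $p_W=p+tu$ the \emph{anchor} of $W$. By Proposition~\ref{prop:rays}, $\aff W$ is the only member of $\HH$ through the anchor. This has two consequences. First,
\begin{equation}\label{eq:ties}
 \mu(W)=\mu(W')\quad\Longrightarrow\quad\aff W=\aff W' .
\end{equation}
Second, $p_W$ is generic in $\aff W$. It therefore lies in exactly one tile of each tiling $\TT(W,\sigma)$, and it is relatively interior to that tile.

We can now use rays a second time, inside the wall. Let $\mu_W$ and $\pi_W$ be the functions $\mu$ and $\pi$ for the flat $\aff W$, the point $p_W$ and the tiling $\TT(W,\sigma)$. If $d=1$, walls are points; we then put $\mu_W=0$, and $\pi_W$ is never needed.

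\begin{algorithm}[ht]
\caption{Function $\parent(C)$}\label{alg:parent}
\textbf{Input:} A cell $C\ne C_0$.\\
\textbf{Output:} Its parent cell.
\begin{algorithmic}[1]
\STATE select the front facet $F$ of $C$ with the least value $\mu(W(F))$
\STATE $W:=W(F)$; $\sigma:=$ the side of $W$ on which $C$ lies
\IF{$p_W\in F$}
\RETURN the cell on the side of $p$ whose facet in $W$ contains $p_W$\hfill(crossing)
\ELSE
\RETURN the cell on the side $\sigma$ that has the facet $\pi_W(F)$\hfill(sliding)
\ENDIF
\end{algorithmic}
\end{algorithm}

The selected facet is unique by \eqref{eq:ties}, and the returned cell exists by Theorem~\ref{thm:walls}. In the crossing case, it is found by a short step from $p_W$ towards $p$ and a call of $\locate$. In the sliding case, the short step of Lemma~\ref{lem:cross} gives a point of $\ri\pi_W(F)$. A second short step, along the normal into $\sigma$, gives an interior point of the required cell, and we call $\locate$ there.

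\begin{prop}\label{prop:tree}
Iterating Algorithm~\ref{alg:parent} from any cell leads to $C_0$.
\end{prop}
\begin{proof}
For $C\ne C_0$, with selected facet $F$ and $W=W(F)$, put
\[
 \Psi(C)=\bigl(\mu(W),\,\mu_W(F)\bigr).
\]
Let $C'=\parent(C)$, and suppose that $C'\ne C_0$. It suffices to show that $\Psi(C')<\Psi(C)$ lexicographically.

\emph{Crossing.} Let $\mu(W)=(u,t)$. The anchor is relatively interior to a facet of $C'$, and $C'$ lies on the side of $p$. So the ray with direction $u$ first meets $C'$ at a parameter $t'<t$. By Lemma~\ref{lem:cross}, it does so in a front facet $G$ of $C'$. Since $G\subseteq W(G)$, we have $\mu(W(G))\le(u,t')<\mu(W)$. Thus the first component of $\Psi$ decreases.

\emph{Sliding.} Put $F'=\pi_W(F)$. As $C'$ lies on the same side of $W$ as $C$, this is a front facet of $C'$. By Theorem~\ref{thm:walls}, $W(F')=W$. So the first component of $\Psi$ does not increase. If it stays the same, then $F'$ is the selected facet of $C'$ by \eqref{eq:ties}. The second component then decreases by \eqref{eq:descent}.
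\end{proof}

\subsection{Neighborhood computation}
Both kinds of move can be reversed from a short list. For a cell $C$, the list $\cand(C)$ collects the cells returned by the following probes, made for every facet $F$ of $C$.

\paragraph{Crossing probe.} Start at the anchor of $W(F)$. Take a short step along the normal of $F$ to the side opposite to $C$, and call $\locate$.

\paragraph{Sliding probes.} For each facet $E$ of $F$, start at a point of $\ri E$. Take a short step inside $\aff F$, in a direction that leaves $F$ through $E$. Then take a short step along the normal of $F$ to the side of $C$, and call $\locate$.

\begin{prop}\label{prop:cand}
There are at most $n^2$ probes. If $C$ lies on the side $\sigma$ of $W=W(F)$, the sliding probes at $F$ return the cell of every tile adjacent to $F$ in $\TT(W,\sigma)$. The list $\cand(C)$ contains every child of $C$.
\end{prop}
\begin{proof}
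There are at most $n$ facets, each with at most $1+(n-1)$ probes. Let $F'$ be adjacent to $F$ in $\TT(W,\sigma)$. This tiling is face-to-face, so $E=F\cap F'$ is a whole facet of both $F$ and $F'$. Whichever point of $\ri E$ is chosen, the first step therefore ends in $\ri F'$. The second step ends in the interior of the cell of $F'$ on the side $\sigma$.

Now let $\parent(C')=C$, and let $W$ be the wall selected for $C'$. Then $C$ has a facet $F\subseteq W$, and $W(F)=W$ by Theorem~\ref{thm:walls}. If the move from $C'$ is a sliding, then $F$ is adjacent to the facet of $C'$ in the same tiling, so a sliding probe returns $C'$. If it is a crossing, then $C'$ lies on the other side of $W$ and has $p_W$ in the relative interior of a facet. The crossing probe then returns $C'$.
\end{proof}

\section{Complexity of the algorithm}\label{sec:complexity}
The \emph{delay} of a listing algorithm is the longest time before the first output, between two outputs, or after the last one. The output is write-only and does not count as space. Each output basis gives its region and its affine solution by one matrix inversion.

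All LPs and oracle calls below have polynomial size. To see this, note that $\parent$ and $\cand$ take only a basis as their argument. Each point they use arises from the input and the fixed point $p$ by a bounded number of operations: finding a relative interior or generic point, evaluating $\mu$ or $\mu_W$, and taking a short step. Each operation increases sizes at most polynomially. No computed point is carried from one iteration of Algorithm~\ref{alg:rs} to the next. The work outside the LPs and oracle calls is rational linear algebra, and it is polynomial per iteration.

We first treat the setting of \cite{CFJ}.

\begin{thm}\label{thm:perturbed}
Let $M$ be sufficient, and let one basis of $V^\epsilon$ be given. Then $V^\epsilon$ can be listed without repetition, with polynomial delay and in polynomial space. The algorithm solves $O(n^2d)$ LPs between outputs and uses no oracle. In general position, it lists $V$.
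\end{thm}
\begin{proof}
Use Algorithm~\ref{alg:rs} with the functions defined after Lemma~\ref{lem:qstar}. An iteration tests $O(n^2)$ bases for feasibility. It evaluates $\mu$ for $O(n^2)$ cells, at $O(d)$ LPs each.
\end{proof}

The next theorem is the main result. It requires neither general position nor a starting basis.

\begin{thm}\label{thm:main}
Let $M$ be sufficient, and let an oracle for LCPs with the matrix $M$ be given.
\begin{enumerate}
\item The $N$ cells can be listed without repetition, with polynomial delay and in polynomial space. The algorithm uses $O(n^4)$ LPs and oracle calls between outputs.
\item The adjacency lists of the cells can also be produced with polynomial delay and in polynomial space.
\item If the cells found are stored, all cells can be listed with at most $n^2N+1$ oracle calls and $O(n^2N)$ LPs in total.
\end{enumerate}
\end{thm}
\begin{proof}
1. Algorithm~\ref{alg:rs} is correct by Propositions~\ref{prop:tree} and~\ref{prop:cand}. One evaluation of $\parent$ computes at most $n$ walls and their values $\mu$, at most one value of $\mu_W$, and one call of $\locate$. Since $d\le n$, this takes $O(n^2)$ LPs and oracle calls. The same bound holds for $\cand$. An iteration evaluates $\cand$ once and $\parent$ at most $n^2+1$ times.

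2. Let $F$ be a facet of a cell $C$, let $W=W(F)$, and let $\sigma$ be the side opposite to $C$. If $\sigma$ is not feasible, there is no neighbor along $F$. Otherwise, consider the $(d-1)$-dimensional sets $F\cap G$ with $G\in\TT(W,\sigma)$. By Theorem~\ref{thm:walls}, they form a face-to-face tiling of $F$. Since they cover $F$ and cells have disjoint interiors, they correspond one-to-one to the neighbors of $C$ along $F$. Each has the form $\RR_K\cap\RR_{K'}$ and has at most $2n$ facets.

Choose a point of $F$ that is generic in $\aff F$. A short step into $\sigma$ and a call of $\locate$ give a first neighbor, which is the only one if $d=1$. For $d\ge2$, run Algorithm~\ref{alg:rs} on the tiling of $F$, with the rule $\pi$ for the chosen point. As in Section~\ref{sec:degenerate}, a parent is found by two short steps. The tiles adjacent to $F\cap G$ are found by sliding probes at the facets of $F\cap G$, with the second step into $\sigma$. Cells that are not neighbors of $C$ along $F$ are discarded by linear programming. We do this for every facet of each cell output in part~1.

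3. Start the crossing probe for $F$ at any point of $F$ that is generic in $\aff F$, instead of at the anchor. No walls need to be computed then, and the probes of a cell cost at most $n^2$ oracle calls and $O(n^2)$ LPs. Run an ordinary graph search from $C_0$ along the probes.

Suppose that $C$ is reached and that $C'$ is adjacent to it along $F$. As in part~2, $C'$ is the cell of a tile of $\TT(W(F),\sigma)$. The crossing probe reaches the cell of some tile of this tiling. The tiling has a connected adjacency graph, so by Proposition~\ref{prop:cand} the sliding probes reach $C'$. The adjacency graph of the cells is connected too, so all cells are reached.
\end{proof}

\begin{cor}\label{cor:psd}
If $M$ is positive semidefinite, not necessarily symmetric, the cells and their adjacency lists can be produced with polynomial delay and in polynomial space, without an oracle. In particular, all linear and convex quadratic programs with affine parameters in the linear cost and in the right hand side are solved in time $N\cdot\mathrm{poly}(L)$ and space $\mathrm{poly}(L)$. For an arbitrary sufficient matrix, delay and space are polynomial in $L$ and the optimized handicap $\kappa^\star(M)$.
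\end{cor}
\begin{proof}
Implement the oracle by (S5).
\end{proof}

\begin{rem}
Since $\RR_B=\{\theta\mid x^B(\theta)\ge0\}$, distinct cells carry distinct affine maps. Suppose that the solution is unique at generic parameters, as it is for $\mathbf P$-matrices. Then any solution with finitely many affine pieces must use all $N$ maps. In that case the output has the least possible number of pieces.
\end{rem}

It remains to justify the oracle. Without it, even two cells and a starting basis leave a problem as hard as a general sufficient LCP.

\begin{thm}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item LCPs with sufficient matrices can be solved in polynomial time.
\item The cells of every pLCP with a sufficient matrix can be listed with polynomial delay and in polynomial space.
\item Given a pLCP with a $\mathbf P$-matrix, one parameter and exactly two cells, and given the basis of one cell, the basis of the other can be found in polynomial time.
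\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement~3, and let a sufficient matrix $M$ and a vector $y$ be given. One LP tests whether $y\in\cone(A)$. If so, it is enough to find $B=B(y)$, because $\beta^By\ge0$.

As in Lemma~\ref{lem:oracle}, compute a rational $y^*=y+\lex$ with $\beta^By^*>0$. This does not require knowing $B$. If $M$ is replaced by $M+\delta I$, the basic variables for $y^*$ become quotients of determinants. These are polynomials in $\delta$ with coefficients of polynomial size, and for the basis $B$ they are nonzero at $\delta=0$. By (N2) we can compute a $\delta>0$ for which $B$ remains a basis with positive basic variables. Consider the pLCP
\[
 w_0-z_0=-\theta,\qquad w-y^*z_0-(M+\delta I)z=0 .
\]
Its matrix is block triangular with diagonal blocks $1$ and $M+\delta I$, so it is a $\mathbf P$-matrix by (S4).

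The basis of all $w$-variables has the region $(-\infty,0]$. Its inverse is the identity, so it is a cell by \eqref{eq:V}. The basis formed by $z_0$ and $B$ has the region $[0,\infty)$, and its basic variables are positive for $\theta>0$. So it is a cell as well. These two cells cover $\real$, so there are no others, and statement~3 yields $B$.
\end{proof}

\section{Example}\label{sec:example}
This section shows that the gap between $|V^\epsilon|$ and $N$ can be exponential. We use the iterated tent map, the usual source of exponentially many affine pieces (see, e.g., \cite{Tel}), and run it at the scale of the perturbation.

\begin{prop}
For each $n\ge2$ there is a pLCP of order $n$ and of size polynomial in $n$, with a positive definite matrix and one parameter, for which $N=2$ and $|V^\epsilon|\ge2^{n-1}$.
\end{prop}
\begin{proof}
Define linear forms in $z$ by $t_1=z_1$ and $t_k=2t_{k-1}-2z_k$, and consider
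\[
 w_1=z_1-\theta,\qquad w_k=z_k-2t_{k-1}-z_1+\theta\quad(k=2,\dots,n).
\]
The matrix $M$ is lower triangular with unit diagonal, so it is a $\mathbf P$-matrix. Its entries are at most $2^n$ in absolute value. Since $q=0$, all regions are cones in $\real$. Since $z_1=\max(0,\theta)$ is not affine, there are exactly two cells.

Now add $\lex$, put $\theta=\epsilon(1+s)$ with $0<s<1$, and divide all variables by $\epsilon$. Then $w_1=0$, $t_1=z_1=s$ and
\[
 w_k=z_k-(2t_{k-1}-1)+\epsilon^{k-1}\qquad(k=2,\dots,n).
\]
Omit the terms $\epsilon^{k-1}$ for a moment. The solution is then $z_k=\max(0,2t_{k-1}-1)$, so that $t_k=\min(2t_{k-1},\,2-2t_{k-1})$. This map sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Hence $s$ can be chosen so that $t_1,\dots,t_{n-1}$ lie in any prescribed sequence of these two intervals. Exactly one of $w_k$ and $z_k$ is then positive, and the interval containing $t_{k-1}$ decides which. We obtain $2^{n-1}$ different bases, each with positive basic variables. These stay positive when the omitted terms are restored and $\epsilon$ is small. So all these bases belong to $V^\epsilon$.

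Finally, let $g=n2^n$ and $G=\operatorname{diag}(g,g^2,\dots,g^n)$. Replacing $M$ by $MG^2$ changes no cone $\CC(K)$, so it changes neither $V$ nor $V^\epsilon$. The congruent matrix $G^{-1}(MG^2)G^{-1}$ has unit diagonal, and its other entries are at most $1/n$ in absolute value. Its symmetric part is strictly diagonally dominant, so $MG^2$ is positive definite.
\end{proof}

On these problems the algorithm of \cite{CFJ} explores at least $2^{n-1}$ bases. The algorithm of Corollary~\ref{cor:psd} stops after polynomial time.

\section{Conclusion}
The cells of a pLCP with a sufficient matrix can be listed with polynomial delay and in polynomial space, given a solver for single LCPs with that matrix. For positive semidefinite matrices the result is unconditional. Under general position or lexicographic perturbation, a starting basis can replace the solver for every sufficient matrix.

The output counts bases, and so it describes primal and dual variables together. One cannot expect the same bounds in terms of the distinct primal solutions alone. For a linear program with parametric cost, that task contains vertex enumeration for polyhedra, which has no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$ \cite{KBBEG}. Our LPs also have longer coefficients than those of \cite{CFJ}, and we have not tried to minimize the degrees of the polynomials. It remains open whether a parent rule with the same guarantees can be read from the signs of the dictionary.

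\appendix
\section{Known properties of matrices and rational polyhedra}

\subsection*{Sufficient matrices}
A matrix $M$ is \emph{column sufficient} if, whenever all products $z_i(Mz)_i$ are nonpositive, they are all zero. It is \emph{sufficient} if both $M$ and $M^T$ are column sufficient. It is a \emph{$\mathbf P$-matrix} if its principal minors are positive. Positive semidefinite matrices and $\mathbf P$-matrices are sufficient, and an LCP with a $\mathbf P$-matrix has exactly one solution \cite{CPS}. For a sufficient matrix $M$ the following hold.
\begin{description}
\item[(S1)] A solution for $y$ exists if and only if $y\in\cone(A)$ \cite[Section 3.5]{CPS}.
\item[(S2)] If $x$ and $x'$ are solutions for the same vector, then $\supp x\cup\supp x'$ is complementary \cite[Section 3.5]{CPS}.
\item[(S3)] There is a $\kappa\ge0$ such that, for all $z\in\real^n$,
\[
 (1+4\kappa)\sum_{i:\,z_i(Mz)_i>0}z_i(Mz)_i+\sum_{i:\,z_i(Mz)_i<0}z_i(Mz)_i\ \ge\ 0
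\]
\cite{Val}. The least such $\kappa$ is the \emph{handicap} of $M$. The \emph{optimized handicap} $\kappa^\star(M)$ is the infimum of the handicap of $DM$ over positive diagonal matrices $D$.
\item[(S4)] $M+\delta I$ is a $\mathbf P$-matrix for every $\delta>0$ \cite[Sections 3.4 and 3.5]{CPS}.
\item[(S5)] A rational LCP with a positive semidefinite matrix can be solved exactly in polynomial time \cite{KMNY}. With a sufficient matrix, it can be solved in time polynomial in its size and $\kappa^\star(M)$ \cite[Theorem 1.5]{ENV}.
\end{description}

\subsection*{Sizes of rational numbers}
Linear programs are solved exactly in polynomial time \cite{Sch}. We also use two size bounds.
\begin{description}
\item[(N1)] For a rational system of linear inequalities of size $s$, all subdeterminants and all vertices have size bounded by an explicit polynomial in $s$. Every coordinate projection of its solution set is described by integer inequalities whose coefficients obey a bound of the same kind \cite[Chapter 3 and Theorem 10.2]{Sch}. The number of these inequalities need not be polynomial.
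\item[(N2)] A nonzero polynomial in $t$ with integer coefficients at most $\Delta$ in absolute value has no root in $(0,1/(2\Delta)]$. Indeed, after division by the lowest power of $t$, the constant term is at least $1$ in absolute value. The other terms sum in absolute value to less than $\Delta t/(1-t)\le1$.
\end{description}

\end{document}
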